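# How Many Kernels Determine a Robust Value Space?

Claude

*Autonomous unpublished manuscript*

## Abstract

The value space of an $s$-rectangular robust Markov decision process is swept out by conic hypersurfaces, and it depends only on the extreme points of the uncertainty set (Wang et al., 2022). In this paper, we determine how far these two descriptions can be simplified. We first construct value spaces with a prescribed boundary. The conic structure forces each upper face to be convex along rays, and we show that every ray-convex surface with a Hölder continuous gradient occurs, locally and after rescaling. The number of actions needed depends only on the number of states and the Hölder exponent. We then count the transition kernels needed at each state to reproduce a value space within $\varepsilon$. With $S\ge3$ states, the worst case over all action sets is $\Theta(\varepsilon^{-(S-3/2)})$. For a fixed number $A$ of actions, the exponent is $S-3/2-A^{-\Theta(1)}$, whereas it is at most $(S-2)/2$ under $(s,a)$-rectangularity. The lower bounds apply to every encoding of the value space. If the value of each individual policy must be preserved, the exponent is exactly $(S+A-3)/2$.

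## 1. Introduction

The value functions of the stationary policies of a Markov Decision Process (MDP) form a possibly non-convex polytope (Dadashi et al., 2019). Wang et al. (2022) extended this picture to $s$-rectangular Robust MDPs (RMDPs) and obtained two main results. The first describes the robust value space through conic hypersurfaces. Its upper boundary involves an infinite union over randomized decisions, which creates an "extra" region that is absent under $(s,a)$-rectangularity. The second says that an *active uncertainty subset*, the set of extreme points, determines the value space.

Both results leave room for improvement. The extra region might have more structure than the infinite union reveals. The set of extreme points is infinite for curved uncertainty sets, and one would like to keep only a few of them. Approximating the uncertainty set by a polytope (Bronshtein & Ivanov, 1975) achieves accuracy $\varepsilon$ with $O(\varepsilon^{-(A(S-1)-1)/2})$ kernels per state, for $S$ states and $A$ actions. We know of no better general bound, and of no lower bound.

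In this work, we find the limits of both results. We show that the upper boundary can follow any Hölder-smooth surface that is convex along rays (Theorem 4.4). We then bound the size of approximate active subsets (Theorems 3.3 and 4.7). The table lists the exponent $e$ in the worst-case size $\varepsilon^{-e}$.

| Object preserved | Uncertainty | Exponent |
|---|---|---|
| Uncertainty set (classical) | $s$-rectangular | $(A(S-1)-1)/2$ |
| Value of every policy | $s$-rectangular | exactly $(S+A-3)/2$ |
| Value space, $A$ unrestricted | $s$-rectangular | exactly $S-\frac32$ |
| Value space, $A$ fixed | $s$-rectangular | between $S-\frac32-CA^{-1/3}$ and $S-\frac32-\frac1{8A}$ |
| Value space, $A$ fixed | $(s,a)$-rectangular | at most $(S-2)/2$ |

Thus the exponent for the value space stays bounded as actions are added. However, coupling a sufficiently large constant number of actions more than doubles it.

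The RMDPs used in our constructions are specified in Appendix A, and the proofs are collected in Appendix B.

## 2. Preliminaries

*Notations.* We fix $S\ge3$ and a discount factor $\gamma\in(0,1)$, and set
$$k=S-2,\qquad H=\frac1{1-\gamma},\qquad \kappa=\frac{\gamma}{32S^2}.$$
The positive constants $c$ and $C$ depend only on $S$, $\gamma$ and their subscripts, and may change from line to line. We write $\|\cdot\|$ for the sup-norm, $d_{\rm H}$ for the associated Hausdorff distance, and $\Delta_n$ for the probability simplex in $\mathbb R^n$. Vectors are compared entrywise.

### 2.1 Robust Markov Decision Processes

An RMDP has $S$ states, $A\ge2$ actions and rewards $r_{s,a}\in[-1,1]$. Its uncertainty set $\mathcal P=\times_s\mathcal P_s$ is $s$-rectangular, with each $\mathcal P_s\subseteq(\Delta_S)^A$ non-empty and compact. We call an element $P=(P_a)_a$ of $\mathcal P_s$ a *kernel* at $s$. The RMDP is $(s,a)$-rectangular if each $\mathcal P_s$ is a product over actions. Define
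$$q_s(P,x)=\big(r_{s,a}+\gamma\langle P_a,x\rangle\big)_a,\qquad T^\pi_s(x)=\min_{P\in\mathcal P_s}\langle\pi_s,q_s(P,x)\rangle .$$
The robust value $V^{\pi,\mathcal P}$ of a stationary policy $\pi$ is the unique fixed point of $T^\pi$ (Wiesemann et al., 2013; Wang et al., 2022). It lies in $\mathcal X=[-H,H]^S$.

### 2.2 The Robust Value Space

Let $\mathcal V^{\mathcal P}$ be the set of all $V^{\pi,\mathcal P}$, and put
$$F_s(x)=\max_{\pi_s\in\Delta_A}T^\pi_s(x),\qquad G_s(x)=\min_{\pi_s\in\Delta_A}T^\pi_s(x)=\min_{P\in\mathcal P_s}\min_a q_{s,a}(P,x).$$
In this notation, the description of Wang et al. (2022, Section 4.2) reads
$$\mathcal V^{\mathcal P}=\{x\in\mathbb R^S: G(x)\le x\le F(x)\}.\tag{1}$$
Indeed, $T^\pi_s(x)$ takes every value in $[G_s(x),F_s(x)]$ as $\pi_s$ varies.

We use two elementary properties. First, each $\Phi\in\{T^\pi,F,G\}$ is monotone and satisfies $\Phi(x+\lambda\mathbf 1)=\Phi(x)+\gamma\lambda\mathbf 1$, so it is a $\gamma$-contraction. Second, $T^\pi_s(tu)$ is affine in $t\ge0$, which is the source of the conic hypersurfaces. Taking a maximum shows that
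$$t\mapsto F_s(tu)\ \text{ is convex on }[0,\infty)\text{ for every }u\in\mathbb R^S.\tag{2}$$

### 2.3 Measures of Size

Given finite non-empty sets $\mathcal Q_s\subseteq\mathcal P_s$, we write $\mathcal Q=\times_s\mathcal Q_s$ and mark its operators with a superscript. The following quantities refer to all RMDPs with $A$ actions and convex sets $\mathcal P_s$.

- $N_{\rm val}(A,\varepsilon)$ is the least $K$ such that each of them has a $\mathcal Q$ with all $|\mathcal Q_s|\le K$ and $d_{\rm H}(\mathcal V^{\mathcal P},\mathcal V^{\mathcal Q})\le\varepsilon$.
- $N_{\rm pol}(A,\varepsilon)$ is defined likewise, with the stronger requirement that $\|V^{\pi,\mathcal P}-V^{\pi,\mathcal Q}\|\le\varepsilon$ for all $\pi$.
- $\mathcal E(A,\varepsilon)$ is the base-2 logarithm of the largest number of their value spaces at pairwise distance more than $\varepsilon$.

Any encoding of these value spaces with error $\varepsilon/2$ needs at least $\mathcal E(A,\varepsilon)$ bits in the worst case.

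Taking the convex hull of $\mathcal P_s$ changes none of the operators. By Carathéodory's theorem, our upper bounds therefore also hold for non-convex sets, and for subsets consisting of extreme points, at the cost of a factor $AS$.

## 3. Active Uncertainty Subsets Revisited

We begin with the simpler task of preserving the value of every policy. The first step is to pass from values to operators.

**Lemma 3.1.** *Consider two RMDPs on the same states. If their operators $F$ and $G$ differ by at most $\delta$ on $\mathcal X$, then their value spaces are within Hausdorff distance $H\delta$. If their operators $T^\pi$ differ by at most $\delta$ on $\mathcal X$, then the two values of $\pi$ differ by at most $H\delta$.*

Suppose that the worst kernel for one input is reused at another. The resulting error is controlled by the change of input times the change of gradient. The next lemma makes this product small. It is the classical argument of Dudley (1974) and Bronshtein & Ivanov (1975), in the coordinates of Minty (1962).

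**Lemma 3.2.** *Consider a set $\Xi\subseteq[-R,R]^d$ and vectors $g_\xi\in[-R,R]^d$ for $\xi\in\Xi$. For $\delta\in(0,1]$, the set $\Xi$ can be split into at most $C_{d,R}\,\delta^{-d/2}$ classes, within each of which $\langle g_\xi-g_{\xi'},\xi'-\xi\rangle\le\delta$.*

A decision $\pi_s$ has $A-1$ degrees of freedom. Up to shifts and positive scaling, a value vector has $S-2$. Only these directions ever probe $\mathcal P_s$, and counting them gives the correct exponent.

**Theorem 3.3.** *For all sufficiently small $\varepsilon$,*
$$c_A\,\varepsilon^{-(S+A-3)/2}\le N_{\rm pol}(A,\varepsilon)\le C_A\,\varepsilon^{-(S+A-3)/2}.$$
*For $(s,a)$-rectangular RMDPs, $C_A\,\varepsilon^{-(S-2)/2}$ kernels per state suffice.*

## 4. Shape and Size of the Robust Value Space

### 4.1 Prescribing the Upper Boundary

Label the states $0,*,1,\dots,k$, and let $\bar x$ be the average entry of $x$. We use the linear coordinates
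$$z=x_0-\gamma\bar x,\qquad t=x_*-x_0,\qquad y_i=x_i-x_0\quad(1\le i\le k),$$
and put $w=y/t$. Adding a multiple of $\mathbf 1$ to $x$ changes only $z$. We work over the patch
$$D=\{(t,w): t\in[1/8,1/4],\ w\in[0,1]^k\}.$$
An RMDP *realizes* a function $f$ on $D$ if
$$\mathcal V^{\mathcal P}\cap\{x:(t,w)\in D\}=\{x:(t,w)\in D,\ -1\le z\le f(t,w)\}.$$

Let $u(w)$ be the vector with coordinates $z=0$, $t=1$, $y=w$. The constraint $x_s\le F_s(x)$ is equivalent to $z\le F_s(tu(w))-tu_s(w)$. By (2), each of the $S$ upper faces is therefore the graph of a function that is convex in $t$. We aim for a converse.

For a function $\omega:[0,1]\to[0,\infty)$, let $\mathcal F_\omega$ be the class of all $f:D\to[-1,1]$ with the following properties:

1. $f$ is convex and $1$-Lipschitz in $t$.
2. For each $(t,w')\in D$ there is $g\in[-1,1]^k$ such that
$$f(t,w)\le f(t,w')+\langle g,w-w'\rangle+\omega(\|w-w'\|)\quad\text{for all }w.\tag{3}$$

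We write $\mathcal F_\eta$ when $\omega(u)=u^{1+\eta}$. This class contains a positive multiple of every $C^{1,\eta}$ function on $D$ that is convex in $t$.

Our plan is to let the adversary name a point $w'$ and pay the tangent plane of $f$ at $w'$. Unless $f$ is concave, the adversary gains by naming a wrong point. The agent prevents this by encoding the true $w$ in its randomized decision, which triggers a penalty for wrong answers. Since payoffs are linear in the decision, the penalty must have low rank.

**Definition 4.1.** The function $\omega$ is *$n$-encodable* if there are maps $p:[0,1]\to\Delta_n$ and $m:[0,1]\to[-1,1]^n$ with
$$(\beta-\alpha)\,\langle m(\alpha),p(\beta)\rangle\ge\omega(|\beta-\alpha|)\quad\text{for all }\alpha,\beta\in[0,1].$$

We need two encodings. The second is assembled from known tools, which we credit in Section 6.

**Lemma 4.2.** *(a) For every integer $L\ge1$, the function $\frac12\min\{Lu^2,u\}$ is $(L+1)$-encodable. (b) For every $\eta\in(0,1]$ there is $c_\eta\in(0,1]$ such that $c_\eta u^{1+\eta}$ is $O(\eta^{-3})$-encodable.*

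No penalty is needed in the direction $t$. There the agent uses its expected reward to select a supporting line of the convex function $f(\cdot,w)$.

**Lemma 4.3.** *Consider an $n$-encodable $\omega$ and $A\ge2kn+1$. For every $f\in\mathcal F_\omega$, some RMDP with $A$ actions and convex uncertainty realizes $\kappa f$.*

Combining the two lemmas gives an exact realization theorem.

**Theorem 4.4.** *There is an absolute constant $C_0$ with the following property. For each $\eta\in(0,1]$ there is $\kappa_\eta>0$ such that, for all $f\in\mathcal F_\eta$ and all $A\ge C_0S\eta^{-3}$, some RMDP with $A$ actions and convex uncertainty realizes $\kappa_\eta f$.*

### 4.2 A Lower Bound for Active Subsets

The penalty makes each kernel useful only near the point that it names. Consequently, a subset must retain kernels for many different points of the boundary.

**Lemma 4.5.** *Consider an $n$-encodable $\omega$ and $A\ge2kn+1$. Suppose that $0<\rho\le h\le1$ and*
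$$\omega(u)\ge\rho\min\{u^2/h^2,\ u/h\}\quad\text{for all }u\in[0,1].\tag{4}$$
*Then, for $\varepsilon\le c\rho$, both $N_{\rm val}(A,\varepsilon)$ and $\mathcal E(A,\varepsilon)$ are at least $\rho^{-1/2}h^{-k}$.*

### 4.3 A Matching Upper Bound

By the minimax theorem, a single kernel reproduces $F_s$ at a given point. There are about $\varepsilon^{-k}$ rays to cover, and by (2) about $\varepsilon^{-1/2}$ points suffice on each. This explains the exponent $k+1/2=S-3/2$.

With few actions there is a further saving. Along a segment, nearly identical saddle points must recur, and mixtures of their kernels serve the points in between.

**Lemma 4.6.** *Consider a convex $\mathcal P_s$, a segment in $\mathbb R^S$ of length at most $1$, and $\delta\in(0,1]$. There is $\mathcal Q_s\subseteq\mathcal P_s$ with $|\mathcal Q_s|\le21\,\delta^{-1+1/(4A)}$ such that $F^{\mathcal Q}_s\le F_s+7\delta$ on the segment.*

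We can now state the main result.

**Theorem 4.7.** *For all sufficiently small $\varepsilon$, the following hold.*

1. *For every $A$, we have $N_{\rm val}(A,\varepsilon)\le C\,\varepsilon^{-(S-3/2)+1/(8A)}$.*
2. *For $A\ge C/\varepsilon$, we have $N_{\rm val}(A,\varepsilon)\ge c\,\varepsilon^{-(S-3/2)}$.*
3. *For every $A$, we have $N_{\rm val}(A,\varepsilon)\ge c_A\,\varepsilon^{-(S-3/2)+CA^{-1/3}}$.*

*The threshold on $\varepsilon$ depends on $A$ only in part 3. In particular,*
$$\sup_A N_{\rm val}(A,\varepsilon)=\Theta\big(\varepsilon^{-(S-3/2)}\big).$$
*The entropy $\mathcal E(A,\varepsilon)$ satisfies the same lower bounds, and the same upper bound multiplied by $A\log(1/\varepsilon)$.*

## 5. Discussion

### 5.1 Surrogates That Are Not Subsets

One might hope to save kernels by also changing the rewards, or by using kernels from outside $\mathcal P$. The entropy bound limits this possibility.

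**Corollary 5.1.** *Let $\varepsilon\le1/2$. Suppose that every value space with $A$ actions is within $\varepsilon/4$ of the value space of some RMDP on the same states with $A'$ actions and at most $K$ kernels per state. Then $A'K\ge c\,\mathcal E(A,\varepsilon)/\log(1/\varepsilon)$.*

For $A'=A$, part 3 of Theorem 4.7 thus holds for arbitrary surrogates, up to a logarithm.

### 5.2 The Roughness of the Extra Region

Under $(s,a)$-rectangularity, $F_s$ is a finite maximum of concave functions. The upper boundary is then a difference of convex functions of $(t,y)$. This property fails under $s$-rectangularity, even with three states.

To see this, let $W$ be a $\frac12$-Hölder, nowhere differentiable Weierstrass function. By Theorem 4.4, a positive multiple of $\int_0^{w_1}W$ is realized with $O(S)$ actions. This function is not a difference of convex functions on any open set, because $W$ has unbounded variation on every interval.

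### 5.3 The Number of Actions

The number of actions in Theorem 4.4 grows as $\eta\to0$. The saving in Lemma 4.6 shows that it has to.

**Corollary 5.2.** *Suppose that, for some $\kappa'\in(0,1]$, every function $\kappa'f$ with $f\in\mathcal F_\eta$ is realized with $A$ actions. Then $A\ge1/(8k\eta)$.*

For fixed $S$, the number of actions needed for universality is therefore $\eta^{-\Theta(1)}$.

## 6. Related Works

Value spaces were studied for MDPs by Dadashi et al. (2019), for RMDPs by Wang et al. (2022), and under partial observability by Anderson & Montúfar (2026). The closest work is that of Wang et al., from which we take the description (1) and the notion of an active subset. Scenario reduction for one- and two-stage robust optimization (Goerigk & Khosravi, 2022; Fairbrother et al., 2024) has a similar aim, but gives multiplicative guarantees for an optimal objective value.

Every monotone map that commutes with adding constants is the Shapley operator of a game (Kolokoltsov, 1992; Rubinov & Singer, 2001), and Akian et al. (2023) characterize the fixed point sets of such maps. These representations allow infinitely many actions for both players. In Theorem 4.4 the agent has a bounded number of actions, and the adversary cannot affect the reward. In the opposite direction, Bolte et al. (2015) show that definable games with separable data have definable operators.

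Several of our tools are borrowed. Theorem 3.3 adapts the approximation theory of convex bodies (Dudley, 1974; Bronshtein & Ivanov, 1975). Packing by bump functions goes back to Kolmogorov & Tikhomirov (1959). Lemma 4.2(b) starts from the polylogarithmic approximate rank of the greater-than matrix (Alon et al., 2013). It sums over scales as in the embedding of Assouad (1983), with correction terms similar to those used to lift rough paths (Lyons & Victoir, 2007).

## 7. Conclusion and Future Work

We have shown that convexity along rays is the only local restriction, up to scale, on a Hölder-smooth upper face of a robust value space. We have also shown that approximate active subsets have worst-case size $\Theta(\varepsilon^{-(S-3/2)})$.

Some questions remain. For fixed $A$, we place the deficit in the exponent between $1/(8A)$ and $CA^{-1/3}$, but we do not determine its order. Our lower bounds use specially designed uncertainty sets, and norm or divergence balls may admit smaller subsets. We have also not optimized the dependence of the constants on $S$ and $\gamma$.

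## Appendix A. Details of the RMDPs

All our examples follow one template.

**Absorbing states.** Each state $s\ne0$ is absorbing, with reward $1$ for the first action and $-1$ for the others. Its constraint in (1) is $|x_s|\le H$.

**State $0$.** Call a linear form $b(t,y)$ *admissible* if the absolute values of its coefficients sum to at most $32S$. As a function of $x$, such a form equals $\langle v,x\rangle$ with $\sum_sv_s=0$ and $\|v\|\le32S$. Hence $\frac1S\mathbf 1+\frac\kappa\gamma v$ is a probability vector. Choosing an admissible form $b_a$ for each action therefore defines a kernel $P$ with
$$q_{0,a}(P,x)=\gamma\bar x+r_{0,a}+\kappa\,b_a(t,y).\tag{5}$$
Each example specifies a family of such kernels, called *generators*. The set $\mathcal P_0$ is their closed convex hull.

**The patch lies in $\mathcal X$.** We have $x_0=H\big(z+\gamma(t+\sum_iy_i)/S\big)$. If $(t,w)\in D$ and $z\in[-1,\kappa]$, then $-H\le x_0\le H(\kappa+\frac14)$, and all other entries lie in $[x_0,x_0+\frac14]$. Thus
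$$(t,w)\in D,\ z\in[-1,\kappa]\quad\Longrightarrow\quad x\in\mathcal X.\tag{6}$$

## Appendix B. Proofs

We repeatedly use the set
$$U=\{u\in[0,1]^S:\min_su_s=0,\ \max_su_s=1\}.$$
It is a union of $S(S-1)$ cubes of dimension $k$. Every $x\in\mathcal X$ can be written as $\lambda\mathbf 1+tu$ with $u\in U$ and $t\in[0,2H]$.

### Proof of Lemma 3.1

Let $x$ belong to the first value space. By (1), there are $\lambda_s\in[0,1]$ with $x_s=(1-\lambda_s)G_s(x)+\lambda_sF_s(x)$. Form the same combination of the operators of the second RMDP. It is a $\gamma$-contraction, and by (1) its fixed point $x'$ belongs to the second value space. Since $x\in\mathcal X$, we have $\|x-x'\|\le\delta+\gamma\|x-x'\|$, so $\|x-x'\|\le H\delta$. Exchanging the two RMDPs proves the first claim. The same estimate applied to $T^\pi$ proves the second. ∎

### Proof of Lemma 3.2

Partition $[-2R,2R]^d$ into $C_{d,R}\delta^{-d/2}$ cells of Euclidean diameter at most $2\sqrt\delta$. Classify $\xi$ by the cell containing $\xi-g_\xi$. Within a class,
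$$\langle g_\xi-g_{\xi'},\xi'-\xi\rangle\le\tfrac14\|(\xi'-g_{\xi'})-(\xi-g_\xi)\|_2^2\le\delta.\qquad∎$$

### Proof of Theorem 3.3

**Upper bound.** Fix a state $s$ and one cube of $U$. Parametrize the pairs $(\pi_s,u)$ affinely by $\xi\in\mathbb R^d$, where $d=A-1+k$. Put
$$J_P(\xi)=\sum_a\pi_{s,a}\langle P_a,u\rangle,\qquad J=\min_{P\in\mathcal P_s}J_P.$$
Each $J_P$ is a polynomial of degree at most two with uniformly bounded coefficients. Let $P_\xi$ attain $J(\xi)$, and let $g_\xi$ be the gradient of $J_{P_\xi}$ at $\xi$. For some $\Lambda\le C_A$,
$$J_{P_\xi}(\xi')\le J(\xi)+\langle g_\xi,\xi'-\xi\rangle+\Lambda\|\xi'-\xi\|_2^2,$$
$$J(\xi)\le J_{P_{\xi'}}(\xi)\le J(\xi')+\langle g_{\xi'},\xi-\xi'\rangle+\Lambda\|\xi'-\xi\|_2^2.$$
With $\tilde g_\xi=g_\xi-2\Lambda\xi$, these inequalities give
$$J_{P_\xi}(\xi')-J(\xi')\le\langle\tilde g_\xi-\tilde g_{\xi'},\xi'-\xi\rangle.$$
Apply Lemma 3.2 and keep one $P_\xi$ from each class. Over all cubes, this selects $C_A\delta^{-d/2}$ kernels that reproduce $J$ within $\delta$.

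Since $T^\pi_s(\lambda\mathbf 1+tu)=\langle\pi_s,r_s\rangle+\gamma\lambda+\gamma tJ$, every $T^\pi$ changes by at most $2H\delta$ on $\mathcal X$. Take $\delta=\varepsilon/(2H^2)$ and apply Lemma 3.1.

Under $(s,a)$-rectangularity, run the same argument with $\pi_s$ fixed to be uniform, so that $d=k$. The minimum now splits over the actions. The errors of the individual actions are non-negative and have average at most $\delta$. Hence the error is at most $A\delta$ for every $\pi_s$, and it remains to rescale $\delta$.

**Lower bound.** Use Appendix A with zero rewards at state $0$. For $(\mu',w')\in\Delta_A\times[0,1]^k$, take the generator with forms
$$b_a(t,y)=\big(\|\mu'\|_2^2-2\mu'_a+\|w'\|_2^2\big)t-2\langle w',y\rangle.$$
These are admissible, since the absolute values of their coefficients sum to at most $2+3k$.

Given a pair $(\mu,w)$, let $x$ have coordinates $t=\frac14$, $w$ and $z=-\frac\kappa4(\|\mu\|_2^2+\|w\|_2^2)$. Define $e_{\mu,w}(P)=\langle\mu,q_0(P,x)\rangle-x_0$. By (5), this affine function takes the value
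$$\tfrac\kappa4\|(\mu,w)-(\mu',w')\|_2^2\tag{7}$$
on the generator $(\mu',w')$. Its minimum over $\mathcal P_0$ is therefore zero. By (6), there is a policy $\pi$ that plays $\mu$ at state $0$ and has mean reward $x_s/H$ at each $s\ne0$. This policy has value $x$.

If $\|V^{\pi,\mathcal Q}-x\|\le\varepsilon$, then $T_0^{\pi,\mathcal Q}(x)\le x_0+2\varepsilon$. So some $P\in\mathcal Q_0$ has $e_{\mu,w}(P)\le2\varepsilon$.

For two pairs at Euclidean distance $\ell$, formula (7) shows that the sum of their functions $e$ is at least $\kappa\ell^2/8$ on every generator, and hence on $\mathcal P_0$. Pairs at distance more than $(32\varepsilon/\kappa)^{1/2}$ thus need different kernels. The set $\Delta_A\times[0,1]^k$ contains $c_A\varepsilon^{-(A-1+k)/2}$ pairs with this separation. ∎

### Proof of Lemma 4.2

**(a)** Index the coordinates by $j=0,\dots,L$. Let $p(\beta)$ be the distribution with mean $\beta$ on the two adjacent points of the grid $\{j/L\}$. Let $m_j(\alpha)$ be $\frac L2(j/L-\alpha)$ clipped to $[-1,1]$.

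The function $\beta\mapsto\langle m(\alpha),p(\beta)\rangle$ is non-decreasing. If $|\beta-\alpha|\le1/L$, neither adjacent coordinate is clipped, so the function equals $\frac L2(\beta-\alpha)$. By monotonicity it is at least $\frac12$ to the right of this range and at most $-\frac12$ to the left. This proves (a).

**(b)** *Step 1: one digit.* Let $b=\lceil10/\eta\rceil$ and $L=2^b$. Write $j\in\{0,\dots,L-1\}$ in binary as $j_1\dots j_b$, with the most significant bit first. Using orthonormal vectors indexed by binary strings, put
$$X_j=\sum_{i=1}^b(1-2j_i)\,\mathbf e_{j_1\dots j_{i-1}(1-j_i)},\qquad Y_l=\sum_{i=1}^b\mathbf e_{l_1\dots l_i}.$$
Only the first differing bit contributes to $\langle X_j,Y_l\rangle$, so this inner product equals $\operatorname{sgn}(l-j)$. All these vectors have Euclidean norm $\sqrt b$.

By the Johnson–Lindenstrauss lemma (1984), any $M$ unit vectors can be mapped into dimension $O(\epsilon^{-2}\log M)$ while changing each inner product by at most $\epsilon$. Taking $\epsilon=1/(4b)$ gives vectors $\tilde X_j,\tilde Y_l$ in dimension $O(b^3)$ such that $\Gamma(j,l)=\langle\tilde X_j,\tilde Y_l\rangle$ satisfies
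$$|\Gamma(j,l)-\operatorname{sgn}(l-j)|\le\tfrac14.$$

*Step 2: all digits.* Fix a base-$L$ expansion $\alpha=\sum_{i\ge0}\alpha_iL^{-i-1}$ of each $\alpha\in[0,1]$. With $\theta=1/25$, define
$$B(\alpha,\beta)=\sum_{i\le l}\theta^{i+l}\big[\Gamma(\alpha_i,\beta_l)-\Gamma(\beta_i,\beta_l)\big]+\sum_{i>l}\theta^{i+l}\big[\Gamma(\alpha_i,\beta_l)-\Gamma(\alpha_i,\alpha_l)\big].$$
This equals $\langle\sum_i\theta^i\tilde X_{\alpha_i},\sum_l\theta^l\tilde Y_{\beta_l}\rangle$ minus a bounded function of $\beta$ and a bounded function of $\alpha$. Hence $B(\alpha,\beta)=\langle u(\alpha),v(\beta)\rangle$ for bounded maps $u,v$ into $\mathbb R^d$, where $d=O(b^3)$.

Let $\alpha\ne\beta$ first differ in digit $\nu$. Then $\beta_\nu-\alpha_\nu$ has the sign of $\beta-\alpha$, and $|\beta-\alpha|\le L^{-\nu}$. The terms of $B$ fall into three groups.

- Every term with $\min(i,l)<\nu$ vanishes.
- The bracket with $i=l=\nu$ is within $\frac12$ of $\operatorname{sgn}(\beta-\alpha)$.
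- The other terms have total absolute value at most $\frac52\theta^{2\nu}\big((1-\theta)^{-2}-1\big)<\frac14\theta^{2\nu}$.

Since $L^\eta\ge1024>\theta^{-2}$, we obtain
$$\operatorname{sgn}(\beta-\alpha)B(\alpha,\beta)\ge\tfrac14\theta^{2\nu}\ge\tfrac14|\beta-\alpha|^\eta.$$

*Step 3: normalization.* Let $R\ge1$ bound both $\|u\|$ and $\|v\|_1$, and let $v^\pm$ be the positive and negative parts of $v$. Put
$$p=\big(v^+/R,\ v^-/R,\ 1-\|v\|_1/R\big),\qquad m=\big(u/R,\ -u/R,\ 0\big).$$
Then $\langle m(\alpha),p(\beta)\rangle=B(\alpha,\beta)/R^2$. This proves (b) with $n=2d+1$ and $c_\eta=1/(4R^2)$. ∎

### Proof of Lemma 4.3

Let $p,m$ encode $\omega$, and use Appendix A. At state $0$, take actions $(i,j,\sigma)$ with $1\le i\le k$, $1\le j\le n$ and $\sigma=\pm1$, and give them reward $2\kappa\sigma$. At least one action remains. The remaining actions are *idle*: they have reward $-1$, and their form is $0$ in every generator.

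For $(t',w')\in D$, let $g'$ be a vector satisfying (3) at $(t',w')$. Define the generator $P^{t',w'}$ by
$$b_{i,j,\sigma}(t,y)=\frac1{t'}\Big[\big(f(t',w')-2\sigma\big)t+\langle g',y-tw'\rangle+k\,m_j(w'_i)(y_i-tw'_i)\Big].$$
The absolute values of the coefficients sum to at most $8(3+4k)\le32S$, so these forms are admissible. Now fix any $x$ with $(t,w)\in D$.

**The operator $G_0$.** An admissible form has absolute value at most $8S$ at $x$, and $\kappa(2+8S)\le1$. By (5), an idle action attains the minimum, so $G_0(x)=\gamma\bar x-1$.

**Upper bound on $F_0$.** Under $P^{t,w}$, every non-idle action pays exactly $\gamma\bar x+\kappa f(t,w)$, and idle actions pay less. Hence $F_0(x)\le\gamma\bar x+\kappa f(t,w)$.

**Lower bound on $F_0$.** Let $\lambda\in[-1,1]$ be a subgradient of $f(\cdot,w)$ at $t$, and put $\zeta=f(t,w)-\lambda t\in[-2,2]$. Define a decision $\mu^{t,w}$ as follows. Draw $i$ uniformly, draw $j$ from $p(w_i)$, and independently draw $\sigma$ with $\mathbb E[2\sigma]=\zeta$. Against $P^{t',w'}$,
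$$\mathbb E[2\sigma+b_{i,j,\sigma}]=\zeta+\frac t{t'}\big[f(t',w')-\zeta+\langle g',w-w'\rangle+\Psi\big],$$
where
$$\Psi=\sum_{i=1}^k(w_i-w'_i)\langle m(w'_i),p(w_i)\rangle\ge\omega(\|w-w'\|).$$
Subtracting $f(t,w)=\zeta+\lambda t$ and using (5) gives
$$\begin{aligned}\langle\mu^{t,w},q_0(P^{t',w'},x)\rangle-\gamma\bar x-\kappa f(t,w)
={}&\frac{\kappa t}{t'}\big[f(t',w')+\langle g',w-w'\rangle+\Psi-f(t',w)\big]\\
&+\frac{\kappa t}{t'}\big[f(t',w)-f(t,w)-\lambda(t'-t)\big].\end{aligned}\tag{8}$$
The first bracket is non-negative by (3), and the second by convexity in $t$. The inequality extends from the generators to their closed convex hull. Therefore $F_0(x)=\gamma\bar x+\kappa f(t,w)$.

The constraint of state $0$ in (1) is thus $-1\le z\le\kappa f(t,w)$. By (6), it implies the constraints of all other states. ∎

### Proof of Theorem 4.4

Let $\omega(u)=c_\eta u^{1+\eta}$ be the function from Lemma 4.2(b). If $f\in\mathcal F_\eta$, then $c_\eta f\in\mathcal F_\omega$. Apply Lemma 4.3 and set $\kappa_\eta=\kappa c_\eta$. ∎

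### Proof of Lemma 4.5

Let $Z$ be the grid in $[\frac5{32},\frac7{32}]\times[\frac14,\frac34]^k$ that starts at the lowest corner and has spacing $\sqrt\rho/16$ in $t$ and $h/2$ in each $w_i$. Then $|Z|\ge\rho^{-1/2}h^{-k}$.

**Active subsets.** Apply the construction of Lemma 4.3 to $f(t,w)=t^2$, with $g'=0$ and $\lambda=2t$. For $(t,w)\in Z$, let $x$ be the point with $z=\kappa t^2$, so that $x_0=F_0(x)$. Put
$$e_{t,w}(P)=\langle\mu^{t,w},q_0(P,x)\rangle-x_0.$$
By (8) and $t/t'\ge\frac12$,
$$e_{t,w}(P^{t',w'})\ge\tfrac\kappa2\big[(t-t')^2+\omega(\|w-w'\|)\big].$$
Of any two distinct grid points, one satisfies $|t-t'|\ge\sqrt\rho/32$ or $\|w-w'\|\ge h/4$. By (4), the sum of their functions $e$ is at least $\kappa\rho/2048$ on every generator, and hence on all of $\mathcal P_0$.

Suppose that $d_{\rm H}(\mathcal V^{\mathcal P},\mathcal V^{\mathcal Q})\le\varepsilon$. We claim that each grid point has some $P\in\mathcal Q_0$ with $e_{t,w}(P)\le3H\varepsilon$. Otherwise, let $x'=x+3H\varepsilon\,\mathbf e_0$. Then $x'\in\mathcal V^{\mathcal Q}$, for three reasons:

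- We have $F_0^{\mathcal Q}(x')\ge F_0^{\mathcal Q}(x)\ge x'_0$.
- An idle action gives $G^{\mathcal Q}_0(x')\le x'_0$, because the $z$-coordinate of $x'$ exceeds $-1$.
- The other entries of $x'$ lie in $[-H,H]$ by (6).

So $x'$ is within $\varepsilon$ of $\mathcal V^{\mathcal P}$, which implies
$$x_0+3H\varepsilon=x'_0\le F_0(x')+2\varepsilon\le x_0+3\gamma H\varepsilon+2\varepsilon.$$
This says that $3\varepsilon\le2\varepsilon$, a contradiction that proves the claim.

If $6H\varepsilon<\kappa\rho/2048$, no kernel can serve two grid points. Hence $|\mathcal Q_0|\ge|Z|$.

**Entropy.** Fix a smooth $\phi:\mathbb R\to[0,1]$ supported in $[-\frac1{32},\frac1{32}]$ with $\phi(0)=1$. For $Y\subseteq Z$, define
$$f_Y(t,w)=t^2+c_1\rho\sum_{(t^\circ,w^\circ)\in Y}\phi\Big(\frac{t-t^\circ}{\sqrt\rho}\Big)\prod_{i=1}^k\phi\Big(\frac{w_i-w_i^\circ}h\Big).$$
The supports of the bumps have disjoint interiors. The first two $t$-derivatives of the perturbation are at most $Cc_1$ in absolute value. Its first and second $w$-derivatives are bounded by $Cc_1\rho/h$ and $Cc_1\rho/h^2$. Its first-order Taylor remainder in $w$, at distance $u$, is therefore at most $Cc_1\rho\min\{u^2/h^2,u/h\}$. For a small constant $c_1$, condition (4) and $\rho\le h$ give $f_Y\in\mathcal F_\omega$. Moreover, all first derivatives of $f_Y$ lie in $[-1,1]$.

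We show the following separation property:

$(\ast)$ *For $\kappa'\in(0,1]$ and $Y\ne Y'$, any value spaces realizing $\kappa'f_Y$ and $\kappa'f_{Y'}$ are more than $c\kappa'\rho$ apart.*

By symmetry, we may take $(t,w)\in Y\setminus Y'$. The point $x$ with these coordinates and $z=\kappa'f_Y(t,w)$ lies in the first space. Suppose that $x'$ lies in the second space and $\|x-x'\|\le\delta$, where $\delta$ is below a small constant. The coordinates $(z',t',w')$ of $x'$ are within $C\delta$ of those of $x$, so $(t',w')\in D$. Consequently,
$$\kappa'f_Y(t,w)-C\delta\le z'\le\kappa'f_{Y'}(t',w')\le\kappa'f_{Y'}(t,w)+C\delta.$$
The two functions differ by $c_1\rho$ at $(t,w)$, which proves $(\ast)$.

By Lemma 4.3, all $2^{|Z|}$ functions $\kappa f_Y$ are realized with $A$ actions. Hence $\mathcal E(A,\varepsilon)\ge|Z|$ for $\varepsilon\le c\rho$. ∎

### Proof of Lemma 4.6

Parametrize the segment affinely by $\alpha\in[0,1]$. Write $F(\alpha)$ and $F^{\mathcal Q}(\alpha)$ for the values of $F_s$ and $F_s^{\mathcal Q}$ along it. Both functions are $1$-Lipschitz. It therefore suffices to achieve error $5\delta$ on the grid $W=\delta\mathbb Z\cap[0,1]$, which has at most $2/\delta$ points.

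For $\alpha\in W$, the minimax theorem provides a saddle point $(\mu_\alpha,P_\alpha)\in\Delta_A\times\mathcal P_s$. Along the segment, $q_s(P_\alpha,\cdot)$ is an affine map $\ell_\alpha:[0,1]\to\mathbb R^A$ with slope $M_\alpha\in[-1,1]^A$. For all $\alpha,\beta\in W$,
$$\ell_\alpha(\alpha)\le F(\alpha)\mathbf 1,\qquad F(\beta)\le\langle\mu_\beta,\ell_\alpha(\beta)\rangle.\tag{9}$$
Put $g_\alpha=\langle\mu_\alpha,M_\alpha\rangle\in[-1,1]$ and $\tau=9\delta^{1/(2A)}$. If $\tau>1$, keep every $P_\alpha$. This uses at most $2/\delta\le6\delta^{-1+1/(4A)}$ kernels. Assume from now on that $\tau\le1$.

**Step 1: types.** A volume argument splits $\Delta_A$ into at most $(9/\tau)^{A-1}$ cells of $\ell_1$-diameter at most $\tau$. The cube $[-1,1]^A$ splits into at most $(3/\tau)^A$ cells of diameter at most $\tau$. The *type* of $\alpha$ is the pair of cells containing $\mu_\alpha$ and $M_\alpha$. There are at most $(9/\tau)^{2A-1}=\tau/(9\delta)$ types.

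*Mark* the first and last grid point of each type, and put their kernels into $\mathcal Q_s$. By (9), the error at marked points is zero. Cut $[0,1]$ at the marked points and at the multiples of $h=\delta/\tau$. This gives at most $2\tau/\delta$ closed intervals of length at most $h$.

**Step 2: a tangent bound.** Let $\alpha,\alpha'$ be unmarked grid points in one interval. This interval has no marked point in its interior, so it lies between the two marked points of the type of $\alpha$. Hence $\alpha'=(1-\theta)\alpha+\theta\beta$ for some $\theta\in[0,1]$ and some marked $\beta$ of that type.

The kernel $(1-\theta)P_\alpha+\theta P_\beta$ has the following payoff vector at $\alpha'$:
$$(1-\theta)\ell_\alpha(\alpha)+\theta\ell_\beta(\beta)+(1-\theta)(\alpha'-\alpha)(M_\alpha-M_\beta).$$
By (9), its entries are at most $(1-\theta)F(\alpha)+\theta F(\beta)+\tau h$. Again by (9),
$$F(\beta)\le F(\alpha)+\langle\mu_\beta,M_\alpha\rangle(\beta-\alpha)\le F(\alpha)+g_\alpha(\beta-\alpha)+\tau|\beta-\alpha|.$$
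Since $\theta(\beta-\alpha)=\alpha'-\alpha$ and $\tau h=\delta$, all entries are at most
$$F(\alpha)+g_\alpha(\alpha'-\alpha)+2\delta.\tag{10}$$
The mixed kernel belongs to $\mathcal P_s$, so (10) bounds $F(\alpha')$. If $P_\alpha\in\mathcal Q_s$, the mixed kernel belongs to the convex hull of $\mathcal Q_s$, so (10) also bounds $F^{\mathcal Q}(\alpha')$.

Combine the second bound with the first, applied with $\alpha$ and $\alpha'$ exchanged. Whenever $P_\alpha\in\mathcal Q_s$, we get
$$F^{\mathcal Q}(\alpha')\le F(\alpha')+(g_\alpha-g_{\alpha'})(\alpha'-\alpha)+4\delta.\tag{11}$$

**Step 3: representatives.** On one interval, the numbers $\alpha/h-g_\alpha$ lie in a range of length $3$. Split the unmarked grid points of the interval into at most $3/\sqrt\tau$ classes, on each of which this number varies by at most $2\sqrt\tau$. Within a class, the inequality $ab\le(a+b)^2/4$ gives
$$(g_\alpha-g_{\alpha'})(\alpha'-\alpha)\le h\tau=\delta.$$
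Add one kernel from each class to $\mathcal Q_s$. By (11), the error on $W$ is now at most $5\delta$. Finally,
$$|\mathcal Q_s|\le\frac{2\tau}{9\delta}+\frac{2\tau}\delta\cdot\frac3{\sqrt\tau}\le\frac{7\sqrt\tau}\delta=21\,\delta^{-1+1/(4A)}.\qquad∎$$

### Proof of Theorem 4.7 and Corollary 5.1

**Part 1.** Fix a state $s$ and $\delta\in(0,1)$, and put $\nu=\delta^{1/2+1/(8A)}$. Passing to a subset can only increase $F_s$ and $G_s$, so we need only upper bounds on $F^{\mathcal Q}_s$ and $G^{\mathcal Q}_s$. Such bounds remain valid when further kernels are added.

Let $U_\delta$ consist of the points of $U$ whose entries are multiples of $1/\lceil1/\delta\rceil$. It is a $\delta$-net of $U$ with at most $C\delta^{-k}$ points. It is covered by $C\delta^{-(k-1)}$ axis-parallel unit segments.

*Common knots.* Choose at most $C/\nu$ knots in $[0,2H]$, including both endpoints, with gaps at most $\nu$. For each knot $t$ and each covering segment $I$, split $tI$ into $\lceil2H\rceil$ equal pieces and apply Lemma 4.6 to each piece. The number of kernels selected is at most
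$$C\nu^{-1}\delta^{-(k-1)}\delta^{-1+1/(4A)}=C\delta^{-k-1/2+1/(8A)}.$$

*Extra knots.* For $u\in U_\delta$, the function $\varphi(t)=F_s(tu)$ is convex by (2), and its right derivative $\varphi'$ takes values in $[0,1]$. For each integer $1\le j\le\nu/\delta$, add the knot $t=\inf\{t'\ge0:\varphi'(t')\ge j\delta/\nu\}$ on this ray, provided that it lies in $[0,2H]$. Select a minimax kernel at $tu$. Over all rays, the number of kernels added is at most
$$C\delta^{-k}\nu/\delta=C\delta^{-k-1/2+1/(8A)}.$$

*The error in $F_s$.* Consecutive knots on a ray are at most $\nu$ apart, and $\varphi'$ varies by at most $\delta/\nu$ strictly between them. The chord of $\varphi$ therefore exceeds $\varphi$ by at most $\delta$. The function $t\mapsto F_s^{\mathcal Q}(tu)$ is also convex by (2), and it is at most $\varphi+7\delta$ at the knots. Hence it is at most $\varphi+8\delta$ on $[0,2H]$. The Lipschitz and shift properties now give
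$$F^{\mathcal Q}_s\le F_s+(8+4H)\delta\quad\text{on }\mathcal X.$$

*The error in $G_s$.* By the shift property, it suffices to consider $x=(\xi,0)$ with $\xi\in[-2H,2H]^{S-1}$. At each $\xi$, choose a minimizing kernel and action. They define an affine function $\ell_\xi\ge G_s$, with equality at $\xi$ and with gradient $g_\xi\in[0,1]^{S-1}$. Since $\ell_\xi(\xi)\le\ell_{\xi'}(\xi)$,
$$\ell_\xi(\xi')-G_s(\xi')\le\langle g_\xi-g_{\xi'},\xi'-\xi\rangle.$$
By Lemma 3.2, a further $C\delta^{-(S-1)/2}$ kernels ensure $G^{\mathcal Q}_s\le G_s+\delta$ on $\mathcal X$. This does not affect the order of the count, because $(S-1)/2\le k$.

Part 1 follows from Lemma 3.1 with $\delta=\varepsilon/(H(8+4H))$.

**Part 2.** The encoding in Lemma 4.2(a) satisfies (4) with $h=1/L$ and $\rho=1/(2L)$. Take $L=\lfloor c/(2\varepsilon)\rfloor$, where $c$ is the constant of Lemma 4.5. That lemma shows that both $N_{\rm val}$ and $\mathcal E$ are at least $L^{k+1/2}$ whenever $A\ge2k(L+1)+1$.

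**Part 3.** For $A\ge C_0S$, let $\eta=(C_0S/A)^{1/3}$. Since $\min\{v^2,v\}\le v^{1+\eta}$ for $v\ge0$, the encoding in Lemma 4.2(b) satisfies (4) with $\rho=c_\eta h^{1+\eta}$ for every $h\in(0,1]$. Choose $h$ so that $c\rho=\varepsilon$. Lemma 4.5 shows that both $N_{\rm val}$ and $\mathcal E$ are at least
$$c_A\,\varepsilon^{-1/2-k/(1+\eta)}\ge c_A\,\varepsilon^{-(S-3/2)+k\eta}.$$
For $A<C_0S$, the claim is trivial once $C$ is so large that $CA^{-1/3}\ge S-3/2$, since both quantities are at least $1$.

**Corollary 5.1 and the upper bound on $\mathcal E$.** Consider an RMDP with $A'$ actions and at most $K$ kernels per state. Round its rewards to a $c\varepsilon$-net of $[-1,1]$, and its transition vectors to a $c\varepsilon$-net of $\Delta_S$ in the $\ell_1$-norm. Its operators change by at most $(1+H)c\varepsilon$ on $\mathcal X$. For small $c$, Lemma 3.1 shows that its value space moves by at most $\varepsilon/4$. There are at most $(C/\varepsilon)^{SA'+S^2A'K}$ rounded RMDPs.

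Under the hypothesis of Corollary 5.1, two value spaces whose surrogates have the same rounding are within $\varepsilon$ of each other. Thus
$$\mathcal E(A,\varepsilon)\le CA'K\log(1/\varepsilon),$$
which proves the corollary. Taking $A'=A$ and $K=N_{\rm val}(A,\varepsilon/4)$ gives the upper bound on $\mathcal E$ in Theorem 4.7. ∎

### Proof of Corollary 5.2

The function $u^{1+\eta}$ satisfies (4) with $\rho=h^{1+\eta}$, so the functions $f_Y$ from the proof of Lemma 4.5 belong to $\mathcal F_\eta$. Neither this fact nor $(\ast)$ uses encodability. The hypothesis and $(\ast)$ give
$$\mathcal E(A,c\kappa'\rho)\ge\rho^{-1/2-k/(1+\eta)}.$$
Let $\rho\to0$ and compare with the upper bound in Theorem 4.7. We obtain
$$\frac12+\frac k{1+\eta}\le k+\frac12-\frac1{8A},$$
and therefore $1/(8A)\le k\eta/(1+\eta)\le k\eta$. ∎
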